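# Family Constraining Without Consistency: Exact Conditions for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family-constrained algorithm applies a changing constraining operator after each step of a basic iterative method. Its convergence theory assumes a common fixed point, which noise in the data or one wrong bound can destroy. We develop a theory without this assumption and prove three equivalences. A piecewise affine strictly nonexpansive iteration is stable under changes of its parameters, uniformly over all iterations, if and only if its fixed point set is lower semicontinuous. It then converges whenever the parameters converge, with no summability condition. A scale-invariant, strongly attracting family of possibly discontinuous operators keeps every basic method bounded if and only if it satisfies a local sign condition. Projections onto a family of convex sets keep the noise error proportional to the noise level if and only if the sets are polyhedra with finitely many normal directions in total. In particular, the Kaczmarz, Cimmino and Landweber methods converge, for all data, under every convergent sequence of box constraints.

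## 1 Introduction

We study constrained iterative reconstruction when the constraints and the data disagree. Let $A$ be an $m\times n$ matrix, and let $\mathcal R$, $\mathcal N$ and $P_C$ denote range, null space and metric projection onto $C$. Following [6, 20], a *basic method* for $Ax=b$ is given by operators

$$Q_b(x)=Tx+Rb,\qquad T+RA=I,\quad \mathcal R(R)\subseteq\mathcal R(A^T),\quad \|TP_{\mathcal R(A^T)}\|<1. \tag{1}$$

The Kaczmarz, Cimmino and Landweber methods have this form. To use prior knowledge that is revised during the computation, Censor, Pantelimon and Popa [6] proposed the *family-constrained algorithm* (FCA)

$$x^{k+1}=S_kQ_b(x^k),\qquad k\ge0. \tag{2}$$

They proved convergence when the operators $S_kQ_b$ are strictly nonexpansive, share a fixed point and satisfy a monotonicity condition. When the $S_k$ project onto boxes, every box must contain a fixed point of $Q_b$. This cannot be guaranteed if $b$ is noisy or if the boxes are estimated from the iterates.

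Our aim is to determine which families can be used without such a guarantee. The obstacle is that $Q_b$ does not contract along $\mathcal N(A)$. Nonexpansivity bounds the effect of $k$ errors of size $\delta$ only by a multiple of $k\delta$. Whether the errors really accumulate depends on the family, and we give necessary and sufficient conditions.

Section 2 constructs an invariant polyhedral norm and uses it to prove the main convergence result, Theorem 2. Section 3 characterizes the families that are stable with every basic method, in Theorems 3 and 4. Section 4 applies the theory to least squares problems with adaptive boxes and adaptive smoothing.

### 1.1 Relation with previous work

Constraining and smoothing between iterations go back to Herman and Lent [13]. Single operators were analyzed in [8, 15, 20]. The class $\mathcal F_1$ of De Pierro and Iusem [8], which also appears in [6], plays a central part below.

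The standard convergence results for nonstationary iterations without a common fixed point assume summable perturbations of the operators or of their fixed points [17, 24]. For example, Fest et al. [11] require $\sum_k|\lambda_k-\lambda|<\infty$ for a varying regularization parameter. Those results allow general operators. For piecewise affine ones we remove summability. The noise analysis of projected block iterations in [19] handles rank deficiency by adding a regularization term. For polyhedral constraints our bound needs no such term.

Aharoni, Duchet and Wajnryb [1] and Meshulam [18] proved that projections onto finitely many hyperplanes or affine subspaces, applied in any order, have bounded orbits. Bauschke and Tung [2] extended this to finitely many polyhedra, and Reem and Censor [21] treated perturbations and string averaging. The perceptron cycling theorem [3] and the invariant polyhedra of Harks [12] are related. Our criterion applies to infinite families of arbitrary operators and has a converse.

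Three ideas used below have precedents. Invariant convex sets were used to prove Lipschitz continuity of polyhedral Skorokhod and sweeping problems [9, 16]. When all steps are projections, our Proposition 3 is a discrete form of that result. Conditions imposed one direction at a time appear in the theory of endotactic reaction networks [7]. Finally, the necessity part of Theorem 4 is a version for families of the Lipschitzian characterization of polyhedra by Walkup and Wets [26].

## 2 Convergence for a Family of Operators Without a Common Fixed Point

We work in $\mathbb R^n$ with the Euclidean inner product and norm. A polyhedron is an intersection of finitely many closed half-spaces.

**Definition 1** ([6, 8]). A nonexpansive operator $F:\mathbb R^n\to\mathbb R^n$ is *strictly nonexpansive* (SNE) if $\|Fx-Fy\|=\|x-y\|$ implies $Fx-Fy=x-y$. An SNE operator belongs to $\mathcal F_1$ if the same equality also implies $\langle x-y,Fy-y\rangle=0$.

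Compositions of SNE operators are SNE. We also use two known facts.

**Proposition 1** ([4, 10]). *A nonexpansive operator on $\mathbb R^n$ with a bounded orbit has a fixed point. If an SNE operator has a fixed point, each of its orbits converges to a fixed point.*

The following notion replaces the common fixed point. A pair $(x,y)$ represents a permitted step from $x$ to $y$.

**Definition 2.** A sequence of pairs $(x_j,y_j)$ *escapes* in the direction of a unit vector $u$ if

$$\|y_j\|\to\infty,\qquad \frac{y_j}{\|y_j\|}\to u,\qquad \limsup_j\frac{\|x_j\|}{\|y_j\|}\le1,\qquad \langle y_j-x_j,u\rangle>0\ \text{ for all }j. \tag{3}$$

A set $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$ is *inward* if it contains no escaping sequence. A family of operators is inward if the union of their graphs is inward.

A subsequence of an escaping sequence escapes, so a finite union of inward sets is inward. The ingredients of an algorithm can therefore be tested separately.

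**Theorem 1.** *Let $\Gamma$ be inward, let $G$ be a finite group of orthogonal matrices, and let $\eta>0$. There are a $G$-invariant polyhedral norm $p$ and a number $r>0$ such that $\|\cdot\|\le p\le(1+\eta)\|\cdot\|$ and*

$$p(y)\le\max\{p(x),r\}\qquad\text{for all }(x,y)\in\Gamma. \tag{4}$$

*Proof.* Enlarging $G$, assume $-I\in G$. For every unit vector $u$ there are $c\in(0,1)$ and $s>0$ such that

$$\langle y,u\rangle\le\max\{\langle x,u\rangle,\ c\|x\|,\ c\|y\|,\ s\}\qquad\text{for all }(x,y)\in\Gamma. \tag{5}$$

Otherwise, pairs violating (5) with $c=1-1/j$ and $s=j$ would satisfy (3). Increasing $c$ and $s$ preserves (5). We may thus choose $c(u)\in[1/(1+\eta),1)$ and $s(u)$ that work for all the vectors $gu$, $g\in G$.

The open caps $\{v:\|v\|=1,\ \langle v,u\rangle>c(u)\}$ cover the unit sphere. Take a finite subcover with centers $u_1,\dots,u_N$ and put

$$p(x):=\max_{i\le N,\ g\in G}\frac{\langle x,gu_i\rangle}{c(u_i)},\qquad r:=\max_{i\le N}\frac{s(u_i)}{c(u_i)}.$$

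The covering property and the choice of $c$ give $\|x\|<p(x)\le(1+\eta)\|x\|$ for $x\ne0$. Thus $p$ is a $G$-invariant polyhedral norm.

Let $(x,y)\in\Gamma$ with $y\ne0$. Apply (5) to $gu_i$, divide by $c(u_i)$ and maximize over $i$ and $g$. This gives

$$p(y)\le\max\{p(x),\|x\|,\|y\|,r\}.$$

Since $\|x\|\le p(x)$ and $\|y\|<p(y)$, (4) follows. ∎

**Definition 3.** Let $\Theta$ be a polyhedron in a Euclidean space. A family $\{F_\theta\}_{\theta\in\Theta}$ is *piecewise affine* if $\mathbb R^n\times\Theta$ is a union of finitely many polyhedra on each of which $(x,\theta)\mapsto F_\theta(x)$ is affine.

Such a map is jointly continuous. We write $Z(\theta):=\operatorname{Fix}F_\theta$.

**Proposition 2.** *Let $\{F_\theta\}_{\theta\in\Theta}$ be a piecewise affine family of SNE operators, and let $\Theta_0\subseteq\Theta$ be bounded. Suppose that each $F_\theta$ with $\theta\in\Theta_0$ has a fixed point or belongs to $\mathcal F_1$. Then $\{F_\theta\}_{\theta\in\Theta_0}$ is inward.*

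*Proof.* Suppose that $x_j$ and $y_j=F_{\theta_j}(x_j)$ satisfy (3), with $\theta_j\in\Theta_0$. Pass to a subsequence along which $x_j/\|y_j\|\to v$, where $\|v\|\le1$, and all $(x_j,\theta_j)$ lie in one piece

$$\{(x,\theta):Ex+E'\theta\le e\},\qquad\text{on which } F_\theta(x)=Mx+M'\theta+q.$$

Dividing by $\|y_j\|$ and taking limits gives $Ev\le0$ and $Mv=u$. Hence $(x_j+tv,\theta_j)$ stays in this piece for $t\ge0$, and

$$F_{\theta_j}(x_j+tv)=y_j+tu. \tag{6}$$

Nonexpansivity gives $1=\|u\|\le\|v\|\le1$, and strictness then gives $v=u$.

Fix $j$. If $F_{\theta_j}\in\mathcal F_1$, Definition 1 applied to $x_j+u$ and $x_j$ yields $\langle y_j-x_j,u\rangle=0$. If $F_{\theta_j}$ has a fixed point $z$, then (6) yields

$$\|y_j+tu-z\|^2\le\|x_j+tu-z\|^2\qquad(t\ge0).$$

Expanding and letting $t\to\infty$ gives $\langle y_j-x_j,u\rangle\le0$. Both cases contradict (3). ∎

**Corollary 1.** *Given finitely many piecewise affine SNE operators, each with a fixed point of its own, every sequence obtained by applying them in an arbitrary order is bounded.*

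*Proof.* Apply Proposition 2 to each operator and Theorem 1 to the union of their graphs. ∎

Relaxed projections onto polyhedra, with a parameter $\lambda\in(0,2)$, are such operators. Convexity of $p$ extends (4) to all parameters in $[0,\lambda]$. This recovers the finite-dimensional boundedness theorems of [1, 2, 18].

For the rest of this section, $\{F_\theta\}_{\theta\in\Theta}$ is a piecewise affine family of SNE operators and $\theta_*\in\Theta$.

**Algorithm 1.**

**Initialization:** Choose any $x^0\in\mathbb R^n$.

**Iterative step:** Choose $\theta_k\in\Theta$ by any rule and set $x^{k+1}=F_{\theta_k}(x^k)$.

**Condition 1.** The set $Z(\theta_*)$ is nonempty, and for every $z\in Z(\theta_*)$ we have $\operatorname{dist}(z,Z(\theta))\to0$ as $\theta\to\theta_*$ in $\Theta$.

This is lower semicontinuity of $Z$ at $\theta_*$. The distance to the empty set is $+\infty$.

**Lemma 1.** *Assume that Condition 1 holds, or that $F_\theta\in\mathcal F_1$ for all $\theta$. For every $z\in Z(\theta_*)$ there are a norm $p\ge\|\cdot\|$ and numbers $L,\rho>0$ such that*

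$$p(F_\theta(x)-z)\le\max\{p(x-z),\ L\|\theta-\theta_*\|\} \tag{7}$$

*whenever $p(x-z)\le\rho$, $\theta\in\Theta$ and $\|\theta-\theta_*\|\le\rho$.*

*Proof.* Translate so that $z=0$ and $\theta_*=0$. A small neighborhood of $(0,0)$ meets only pieces containing $(0,0)$. Each of these coincides there with a polyhedral cone, on which the map is linear. Therefore

$$\widehat F_\theta(x):=t^{-1}F_{t\theta}(tx),\qquad t>0\text{ sufficiently small},$$

defines a piecewise affine family indexed by the tangent cone $\widehat\Theta$ of $\Theta$ at $0$. It is positively homogeneous in $(x,\theta)$. For some $\rho>0$ it agrees with the original family when $\|x\|,\|\theta\|\le\rho$.

The properties in Definition 1 concern two points at a time and are preserved by rescaling. So every $\widehat F_\theta$ is SNE, and under the second hypothesis it belongs to $\mathcal F_1$. Under Condition 1, for $\theta\in\widehat\Theta$ and small $t>0$ there is $w\in Z(t\theta)$ with $\|w\|\le\rho$. Then $w/t$ is a fixed point of $\widehat F_\theta$.

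In both cases, Proposition 2 and Theorem 1 give $p$ and $L$ with $p(\widehat F_\theta(x))\le\max\{p(x),L\}$ for $\|\theta\|\le1$. By homogeneity,

$$p(\widehat F_\theta(x))\le\max\{p(x),L\delta\}\qquad\text{for every }\delta>\|\theta\|.$$

Letting $\delta\downarrow\|\theta\|$ proves (7). ∎

We are ready for the main convergence result.

**Theorem 2.** *Let $\{F_\theta\}_{\theta\in\Theta}$ be a piecewise affine family of SNE operators and let $\theta_*\in\Theta$.*

*(a) Suppose $Z(\theta_*)\ne\emptyset$. Condition 1 holds if and only if, for every $x^0$ and $\varepsilon>0$, there is $\delta>0$ such that Algorithm 1 satisfies*

$$\sup_k\|\theta_k-\theta_*\|\le\delta\quad\Longrightarrow\quad\sup_k\|x^k-F_{\theta_*}^k(x^0)\|\le\varepsilon. \tag{8}$$

*(b) Under Condition 1, every sequence generated by Algorithm 1 with $\theta_k\to\theta_*$ converges to a point of $Z(\theta_*)$.*

*(c) If $F_\theta\in\mathcal F_1$ for all $\theta$, then Condition 1 holds at every point of $\Theta$.*

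*Proof.* (a) Assume Condition 1. By Proposition 1, $F_{\theta_*}^k(x^0)$ converges to some $z\in Z(\theta_*)$. Take $p,L,\rho$ from Lemma 1. We may assume $\varepsilon\le\rho$. Choose $N$ with $p(F_{\theta_*}^k(x^0)-z)<\varepsilon/2$ for $k\ge N$.

By continuity, a sufficiently small $\delta$ ensures that $\|x^k-F_{\theta_*}^k(x^0)\|\le\varepsilon$ for $k\le N$ and that $p(x^N-z)\le\varepsilon/2$. Require also $\delta\le\min\{\rho,\varepsilon/(2L)\}$. Induction using (7) gives $p(x^k-z)\le\varepsilon/2$ for all $k\ge N$. This proves (8).

Conversely, apply (8) with $x^0=z\in Z(\theta_*)$ and a constant parameter $\theta$ satisfying $\|\theta-\theta_*\|\le\delta$. The orbit stays within $\varepsilon$ of $z$. By Proposition 1 it converges to a point of $Z(\theta)$. Thus $\operatorname{dist}(z,Z(\theta))\le\varepsilon$.

(b) Condition 1 gives $Z(\theta_k)\ne\emptyset$ for large $k$. By Proposition 2 and Theorem 1, $\{x^k\}$ is bounded. Its set $\Omega$ of accumulation points is nonempty and closed, and continuity gives $F_{\theta_*}(\Omega)\subseteq\Omega$. Iterating $F_{\theta_*}$ from a point of $\Omega$ and using Proposition 1, we obtain $z\in\Omega\cap Z(\theta_*)$.

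Apply Lemma 1 at $z$ and let $0<\varepsilon\le\rho$. There is $N$ such that $p(x^N-z)\le\varepsilon$ and $\|\theta_k-\theta_*\|\le\min\{\rho,\varepsilon/L\}$ for $k\ge N$. By (7), $p(x^k-z)\le\varepsilon$ for all $k\ge N$. Hence $x^k\to z$.

(c) By Proposition 2 and Theorem 1, $F_{\theta_*}$ maps a ball $\{p\le r\}$ into itself. Brouwer's theorem gives $Z(\theta_*)\ne\emptyset$. Now apply Lemma 1 at any $z\in Z(\theta_*)$. For $\theta$ near $\theta_*$, the ball $\{x:p(x-z)\le L\|\theta-\theta_*\|\}$ is invariant under $F_\theta$, so it contains a point of $Z(\theta)$. ∎

**Remark 1.** Part (b) can fail without Condition 1. For $F_\theta(x)=P_{[0,1]}(x+\theta)$, a sequence $\theta_k\to0$ can move the iterates from one endpoint to the other infinitely often.

Such parameters $\theta_*$ are exceptional. The graph of $Z$ is a finite union of polyhedra. By Hoffman's error bound [14], the fibers of each vary Lipschitz continuously over its projection to $\Theta$. So Condition 1 holds whenever $Z(\theta_*)\neq\emptyset$ and $\theta_*$ avoids the boundaries, relative to $\Theta$, of these finitely many projections.

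## 3 Stability of the Family-Constrained Algorithm (FCA)

We allow the data in (2) to vary with $k$.

**Algorithm 2 (FCA with varying data).**

**Initialization:** Fix a basic method and choose any $x^0\in\mathbb R^n$.

**Iterative step:** Given data $b^k$, choose $S_k$ from a family $\mathcal S$ by any rule and set $x^{k+1}=S_kQ_{b^k}(x^k)$.

By (1), $T$ is the identity on $\mathcal N(A)$ and maps $\mathcal R(A^T)$ into itself with norm less than one. Also, $Q_b(y)-y=R(b-Ay)$ is orthogonal to $\mathcal N(A)$. Thus $Q_b\in\mathcal F_1$, as shown in [6]. By Proposition 2,

$$\{Q_b:\|b\|\le1\}\ \text{ is inward.} \tag{9}$$

Our necessity proofs use only one type of basic method. For a unit vector $u$, the *line method* has $A=R=I-uu^T$ and $T=uu^T$. Its operator $Q_b$ is a Landweber step and projects onto the line $b+\mathbb Ru$.

**Condition 2.** If $S\in\mathcal S$ and $t>0$, then $tS(\cdot/t)\in\mathcal S$. Moreover, there is $\kappa>0$ such that

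$$\|Sx\|^2\le\|x\|^2-\kappa\|Sx-x\|^2\qquad(S\in\mathcal S,\ x\in\mathbb R^n). \tag{10}$$

The first requirement says that the family does not depend on the unit of intensity. The second is strong attraction toward the zero image. No continuity is assumed.

**Theorem 3.** *Under Condition 2, the following are equivalent.*

*(i) For every basic method, every sequence generated by Algorithm 2 with bounded data is bounded.*

*(ii) For every unit vector $u$ there is $\varepsilon>0$ such that*

$$\langle Sx-x,u\rangle\le0\qquad\text{whenever }S\in\mathcal S\text{ and }\|x-u\|\le\varepsilon. \tag{11}$$

*(iii) The family $\mathcal S$ is inward.*

*(iv) For every basic method and $\eta>0$ there is $L$ such that, whenever $\delta>0$ and $\sup_k\|b^k\|\le\delta$,*

$$\sup_k\|x^k\|\le\max\{(1+\eta)\|x^0\|,\ L\delta\}.$$

*If these statements fail, there is a run with $b^k\to0$ and $\|x^k\|\to\infty$.*

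*Proof.* (ii)⇒(iii). Suppose that $x_j$ and $y_j=S_jx_j$ satisfy (3). The pairs $(\hat x_j,\hat y_j)=(x_j,y_j)/\|y_j\|$ also lie on graphs of members of $\mathcal S$. By (3) and (10), $\hat y_j-\hat x_j\to0$. Thus $\hat x_j\to u$, while $\langle\hat y_j-\hat x_j,u\rangle>0$. This contradicts (11).

(iii)⇒(iv). Apply Theorem 1 to the union of the graphs of $\mathcal S$ and of the family (9). The sequence $x^k/\delta$ is generated by Algorithm 2 with data $b^k/\delta$ and rescaled members of $\mathcal S$. Using (4) at each half-step gives $p(x^k/\delta)\le\max\{p(x^0/\delta),r\}$. Take $L=r$.

(iv)⇒(i) is immediate.

Finally, suppose that (ii) fails at $u$. There are $U_j\in\mathcal S$ and $z_j\to u$ with $\langle U_jz_j-z_j,u\rangle>0$. Rescale by $\langle z_j,u\rangle$ and pass to a subsequence. We may then assume, for $j\ge1$, that

$$z_j=u+h_j,\qquad h_j\perp u,\qquad\|h_j\|\le(j+1)^{-2},\qquad\langle U_jz_j,u\rangle=1+\gamma_j,\quad\gamma_j>0.$$

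Run the line method from $x^0=u$. Given $t_k:=\langle x^k,u\rangle\ge1$, put

$$j=\lfloor t_k\rfloor,\qquad b^k=t_kh_j,\qquad S_k=t_kU_j(\cdot/t_k).$$

Then $Q_{b^k}(x^k)=t_kz_j$ and $t_{k+1}=(1+\gamma_j)t_k$. The increasing sequence $t_k$ leaves every interval $[j,j+1)$ after finitely many steps, so $t_k\to\infty$. Also $\|b^k\|\le1/(\lfloor t_k\rfloor+1)\to0$. This proves (i)⇒(ii) and the last assertion. ∎

**Remark 2.** For a family of matrices, failure of (ii) already produces an unbounded run with fixed data. Write $w_S=u-S^Tu$, so that $\langle w_S,u\rangle\ge0$. Inequality (11) says that $\varepsilon\|w_S\|\le\langle w_S,u\rangle$. If no $\varepsilon$ works, there are $U_j\in\mathcal S$ with $w_{U_j}/\|w_{U_j}\|\to w\perp u$.

Use the line method with $b=-w$. A step with $U_j$ increases $t=\langle x,u\rangle$ by $\langle w-tu,w_{U_j}\rangle$. For any $N$ and sufficiently large $j$, this is at least $\|w_{U_j}\|/2$ for all $t\in[0,N]$. Starting from $t=0$, we can therefore pass every level $N$ in turn.

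**Example 1.** The test separates operators that look similar.

(a) For any seminorm $g$, the proximal operators of $\lambda g$, $\lambda>0$, satisfy Condition 2 and pass the test. Indeed, an escaping sequence would give subgradients $\xi_j\in\partial g(y_j)$ with $\langle\xi_j,u\rangle<0$. Since $|\langle\xi_j,\cdot\rangle|\le g$ and $\langle\xi_j,y_j\rangle=g(y_j)$, we have $\langle\xi_j,u\rangle\to g(u)$. So $g(u)=0$, which forces $\langle\xi_j,u\rangle=0$, a contradiction. This covers isotropic total variation denoising and singular value shrinkage with arbitrary strengths.

(b) Rank truncation and projection onto the positive semidefinite cone fail. As projections onto cones, they satisfy Condition 2 with $\kappa=1$, if all nearest-point selections are included. In the space of symmetric $2\times2$ matrices, take

$$u=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad x=\begin{pmatrix}1&\varepsilon\\ \varepsilon&0\end{pmatrix},\qquad\varepsilon>0.$$

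Let $\mu<0$ be the negative eigenvalue of $x$, with unit eigenvector $v$. Its first component $v_1$ is nonzero. Truncation to rank one and the semidefinite projection both return $Sx=x-\mu vv^T$. Hence $\langle Sx-x,u\rangle=-\mu v_1^2>0$.

We turn from the size of one run to the difference between two runs. For a finite set $D\subset\mathbb R^n$ and $\beta\in(\mathbb R\cup\{+\infty\})^D$, put

$$C(\beta):=\{x:\langle d,x\rangle\le\beta_d\ \text{ for all }d\in D\}. \tag{12}$$

Boxes correspond to $D=\{\pm e_1,\dots,\pm e_n\}$.

**Proposition 3.** *Fix a basic method, a finite set $D$ and $\eta>0$. There is $L$ with the following property. Let $\{x^k\}$ and $\{\bar x^k\}$ be generated by Algorithm 2 with data $b^k,\bar b^k$ and projections onto nonempty sets $C(\beta^k),C(\bar\beta^k)$, respectively. Suppose that $\delta>0$ and*

$$\|b^k-\bar b^k\|\le\delta,\qquad|\beta^k_d-\bar\beta^k_d|\le\delta\qquad(k\ge0,\ d\in D),$$

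*where $\infty-\infty=0$. Then*

$$\sup_k\|x^k-\bar x^k\|\le\max\{(1+\eta)\|x^0-\bar x^0\|,\ L\delta\}. \tag{13}$$

*Proof.* Let $\Gamma_D$ consist of the pairs $(x,y)$ such that

$$x-y\in\operatorname{cone}\{d\in D\cup(-D):\langle d,y\rangle\ge-1\},$$

where cone denotes the set of nonnegative combinations. This set is inward. Indeed, under (3), every $d$ with $\langle d,u\rangle<0$ satisfies $\langle d,y_j\rangle<-1$ for large $j$. Then $\langle x_j-y_j,u\rangle\ge0$, contrary to (3).

Put $v^k=(x^k-\bar x^k)/\delta$ and $h^k=Q_{(b^k-\bar b^k)/\delta}(v^k)$. Then

$$\delta(h^k-v^{k+1})=\big(Q_{b^k}(x^k)-x^{k+1}\big)-\big(Q_{\bar b^k}(\bar x^k)-\bar x^{k+1}\big).$$

The first bracket is a nonnegative combination of the normals $d$ active at $x^{k+1}$. Each of these satisfies

$$\langle d,v^{k+1}\rangle\ge(\beta_d^k-\bar\beta_d^k)/\delta\ge-1.$$

The second bracket is a nonnegative combination of the normals active at $\bar x^{k+1}$, which similarly satisfy $\langle-d,v^{k+1}\rangle\ge-1$. Thus $(h^k,v^{k+1})\in\Gamma_D$.

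Theorem 1, applied to $\Gamma_D$ together with (9), gives $p(v^k)\le\max\{p(v^0),r\}$. This proves (13) with $L=r$. ∎

No other family of convex constraints admits such an estimate.

**Theorem 4.** *For any family $\mathcal C$ of nonempty closed convex subsets of $\mathbb R^n$, the following are equivalent.*

*(i) For every basic method there is $L$ such that*

$$\sup_k\|x^k-\bar x^k\|\le L\|b-\bar b\|$$

*whenever the two runs use constant data $b,\bar b$, the same starting point and the same projections $P_{C_k}$, $C_k\in\mathcal C$.*

*(ii) There is one finite set $D$ such that every member of $\mathcal C$ has the form (12).*

*Proof.* Proposition 3 gives (ii)⇒(i). Assume (i). For $C\in\mathcal C$ and $z\in C$, let $N_C(z)$ be the normal cone and put $V(C,z)=N_C(z)^\perp$. We first show that the collection $\mathcal V$ of all these subspaces is finite.

Fix a unit vector $u$. Let $L_u$ be the constant for its line method, whose matrix is $A=I-uu^T$. Let $z,w\in C$, take $C_k=C$, and start at $w$. With data $Aw$ the run is constant. With data $Az$ it consists of alternating projections onto two intersecting closed convex sets, $z+\mathbb Ru$ and $C$. It therefore converges to a point $z+tu\in C$. By (i),

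$$\|w-z-tu\|\le L_u\|A(w-z)\|.$$

Suppose $u\notin V(C,z)$. Choose $\nu\in N_C(z)$ with $\langle\nu,u\rangle\ne0$, and let $s$ be the sign of this number. Since $\langle\nu,tu\rangle\le0$, we have $st\le0$. Hence

$$s\langle w-z,u\rangle\le L_u\|A(w-z)\|\qquad\text{for all }w\in C.$$

By scaling and closure, this inequality extends to the tangent cone of $C$ at $z$, which contains $V(C,z)$. We have proved that, for $V\in\mathcal V$,

$$u\notin V\quad\Longrightarrow\quad|\langle v,u\rangle|\le L_u\|v-\langle v,u\rangle u\|\ \text{ for all }v\in V. \tag{14}$$

If $\mathcal V$ were infinite, compactness of the Grassmannian would give distinct $V_j\in\mathcal V$ of equal dimension converging to a subspace $V_\infty$. For a unit vector $u\in V_\infty$, choose $v_j\in V_j$ with $v_j\to u$. These vectors violate the inequality in (14) for large $j$, so $u\in V_j$ eventually. Applying this to an orthonormal basis of $V_\infty$ gives $V_j=V_\infty$ eventually, a contradiction.

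Now let $C\in\mathcal C$, and let $H$ be the direction space of its affine hull. At a relative interior point, $V(C,z)=H$, so $H\in\mathcal V$. Within its affine hull, $C$ is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [23, Theorem 18.8]. At such a point, with unit normal $\nu\in H$, we have $V(C,z)=H\cap\nu^\perp$. Thus $\pm\nu$ is determined by a pair of members of $\mathcal V$.

Let $D$ contain these finitely many vectors $\pm\nu$, together with a basis of each $H^\perp$, $H\in\mathcal V$, and the negatives of those basis vectors. Then (ii) holds. ∎

**Remark 3.** Theorem 3(iv) and Proposition 3 remain valid when basic methods are drawn from a finite pool in any order and are under-relaxed by arbitrary factors in $[0,1]$. In Proposition 3 both runs must use the same order and factors. The proofs carry over because finite unions of inward sets are inward and $p$ is convex. This includes row-action and block methods that apply a constraint after every row or block.

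## 4 Solving the Inconsistent Constrained Least Squares Problem

We now combine the two kinds of constraints considered in [6], projections and smoothing matrices, and let both vary. Fix a finite set $D$. The set $B=\{\beta\in\mathbb R^D:C(\beta)\ne\emptyset\}$ is a projection of a polyhedron, hence a polyhedron.

**Lemma 2.** *The family $\{P_{C(\beta)}\}_{\beta\in B}$ is piecewise affine. The class $\mathcal F_1$ is closed under composition. It contains all projections onto nonempty closed convex sets. It also contains $x\mapsto Wx+\sigma$ whenever $W$ is doubly stochastic with positive diagonal and $\sigma\perp\operatorname{Fix}W$.*

*Proof.* For $J\subseteq D$, consider the triples $(x,\beta,y)$ satisfying

$$y\in C(\beta),\qquad\langle d,y\rangle=\beta_d\ \ (d\in J),\qquad x-y\in\operatorname{cone}J.$$

These finitely many polyhedra make up the graph of $(x,\beta)\mapsto P_{C(\beta)}x$. A single-valued map with a convex graph is affine on its domain, which proves the first assertion.

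Let $F,F'\in\mathcal F_1$ and suppose that $F'F$ preserves the distance between $x$ and $y$. Then both steps preserve the vector $x-y$. This vector is orthogonal to $Fy-y$ and to $F'Fy-Fy$, hence to their sum. Thus $F'F\in\mathcal F_1$.

If $\|P_Cx-P_Cy\|=\|x-y\|$, firm nonexpansivity gives $x-P_Cx=y-P_Cy$. This vector is normal to $C$ at both $P_Cx$ and $P_Cy$. It is therefore orthogonal to their difference $x-y$.

Finally, Jensen's inequality gives $\|Wh\|\le\|h\|$. Equality forces each row of $W$ to average equal components of $h$. The positive diagonal then gives $Wh=h$. A matrix of norm at most one has the same fixed vectors as its transpose, so $\langle h,Wy+\sigma-y\rangle=0$ for all $y$. ∎

**Theorem 5.** *Fix a basic method. Let $\beta^k\in B$, let the $W_k$ be doubly stochastic matrices, and let*

$$x^{k+1}=P_{C(\beta^k)}\,W_k\,Q_{b^k}(x^k). \tag{15}$$

*All of $\beta^k$, $W_k$ and $b^k$ may be chosen from the iterates.*

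*(a) If $\{\beta^k\}$ and $\{b^k\}$ are bounded, then $\{x^k\}$ is bounded.*

*(b) Suppose that $\beta^k\to\beta$, $b^k\to b$ and $W_k\to W$, where $W$ has positive diagonal and $\operatorname{Fix}W\subseteq\operatorname{Fix}W_k$ for all $k$. Then $P_{C(\beta)}WQ_b$ has a fixed point, and $\{x^k\}$ converges to one.*

The inclusion in (b) is automatic if $W_k=W$. It is also automatic if $W$ is irreducible, since its fixed vectors are then the constant vectors.

*Proof.* (a) By Proposition 2 and Lemma 2, the families $\{Q_{b^k}\}$ and $\{P_{C(\beta^k)}\}$ are inward. Apply Theorem 1 to their union, with $G$ the group of permutation matrices. By Birkhoff's theorem, $W_k$ is a convex combination of members of $G$, so $p(W_ky)\le p(y)$ for all $y$. Hence $p(x^k)\le\max\{p(x^0),r\}$.

(b) For $\theta=(\beta',b',\sigma)\in B\times\mathbb R^m\times(\operatorname{Fix}W)^\perp$, define

$$F_\theta(x)=P_{C(\beta')}\big(WQ_{b'}(x)+\sigma\big).$$

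By Lemma 2 this is a piecewise affine family in $\mathcal F_1$. Put $\sigma^k=(W_k-W)Q_{b^k}(x^k)$. Every $v\in\operatorname{Fix}W$ satisfies $W_k^Tv=v=W^Tv$, so $\sigma^k\perp\operatorname{Fix}W$. By (a), $\sigma^k\to0$.

Thus (15) is Algorithm 1 with $\theta_k=(\beta^k,b^k,\sigma^k)\to(\beta,b,0)$. Parts (b) and (c) of Theorem 2 give the conclusion. ∎

Part (a) covers selective smoothing with symmetric weights. It also covers doubly stochastic kernel denoisers whose weights are recomputed at every iteration, whereas analyses such as [25] eventually freeze the weights.

Without smoothing, we can describe the limit and the rate.

**Corollary 2.** *In (15), let $W_k=I$, $\beta^k\to\beta$ and $b^k\to b$, and put*

$$\delta_l=\sup_{j\ge l}\max\{\|b^j-b\|,\ \|\beta^j-\beta\|_\infty\}.$$

*Then $x^k$ converges to a point $x^*\in C(\beta)$ satisfying*

$$\langle R(Ax^*-b),\,x-x^*\rangle\ge0\qquad\text{for all }x\in C(\beta). \tag{16}$$

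*If $C(\beta)$ meets $\operatorname{Fix}Q_b$, then $x^*\in\operatorname{Fix}Q_b$. Moreover, there are $K>0$ and $q\in(0,1)$ such that*

$$\|x^k-x^*\|\le K\big(q^k+\delta_{\lfloor k/2\rfloor}\big)\qquad(k\ge0). \tag{17}$$

*Proof.* By Theorem 5, $x^*$ exists and is fixed by $F=P_{C(\beta)}Q_b$. This is equivalent to (16). If $z\in C(\beta)\cap\operatorname{Fix}Q_b$, then

$$\|x^*-z\|\le\|Q_b(x^*)-z\|\le\|x^*-z\|,$$

and strict nonexpansivity gives $Q_b(x^*)=x^*$.

The nonnegative quadratic forms $\|h\|^2-\|Th\|^2$ and $\|h-Th\|^2$ have the same kernel. Together with firm nonexpansivity of the projection, this gives $\gamma>0$ such that

$$\|Fx-z\|^2\le\|x-z\|^2-\gamma\|Fx-x\|^2\qquad(z\in\operatorname{Fix}F).$$

Since $F$ is piecewise affine, Robinson's theorem [22] gives $\operatorname{dist}(x,\operatorname{Fix}F)\le c\|Fx-x\|$ on each bounded set, with $c$ depending on the set. Along orbits of $F$, the distance to $\operatorname{Fix}F$ therefore decreases geometrically, uniformly for bounded starting points. By Fejér monotonicity, the distance to the limit of the orbit is at most twice this distance.

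Let $l=\lfloor k/2\rfloor$, put $z^j=F^{j-l}(x^l)$ for $j\ge l$, and let $z^*=\lim_jz^j$. We have $\|z^k-z^*\|\le K_0q^k$ with constants independent of $k$. Proposition 3 gives $\|x^j-z^j\|\le L\delta_l$ for all $j\ge l$, and hence $\|x^*-z^*\|\le L\delta_l$. The triangle inequality proves (17). ∎

When $R=A^TM$ with $M$ symmetric positive definite, as in the Landweber and Cimmino methods, (16) says that $x^*$ minimizes $\langle M(Ax-b),Ax-b\rangle$ over $C(\beta)$.

**Remark 4.** The box theorem of [6] assumes that every box $C_k$ meets $\operatorname{Fix}Q_b$, and that for each $l$ we have $C_k\subseteq C_l$ for all large $k$. The second assumption alone makes each lower endpoint converge to its supremum and each upper endpoint to its infimum. Corollary 2 thus removes the first assumption and weakens the second to convergence of the endpoints.

**Remark 5.** The freedom to choose $b^k$ also covers nonlinear data terms. Consider any iteration

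$$x^{k+1}=P_{C(\beta^k)}(x^k+A^Tg^k).$$

It is a constrained Landweber iteration with a sufficiently small step $\omega>0$ and data $b^k=Ax^k+g^k/\omega$. Hence convergence of $\beta^k$, $g^k$ and $Ax^k$ implies convergence of $x^k$, however large $\mathcal N(A)$ is.

**Example 2.** Without fixed normal directions, even nested sets can give divergence. Let $Q_b$ project $\mathbb R^2$ onto the line $\{(s,t):t=-1\}$, and put

$$C_j=\{(s,t):0\le s\le1,\ \ -4^{-j}(2+(-1)^js)\le t\le1\},\qquad j\ge1.$$

These trapezoids decrease to $[0,1]^2$. The point of $C_j$ nearest to the line is unique. It has $s=1$ for even $j$ and $s=0$ for odd $j$. Every orbit of $P_{C_j}Q_b$ converges to this point [5]. Using each $C_j$ for sufficiently many steps therefore produces an FCA sequence that does not converge.

Our last application uses Condition 1 outside the class $\mathcal F_1$. It removes the summability hypothesis of [11, Theorem 1] for $\ell_1$-regularized least squares, without requiring a unique solution.

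**Corollary 3.** *Let $A\neq0$, $0<\omega<2/\|A\|^2$, $0<\lambda_k\to\lambda>0$ and $b^k\to b$. Then the soft-thresholding iteration*

$$x^{k+1}=\operatorname{prox}_{\omega\lambda_k\|\cdot\|_1}\big(x^k+\omega A^T(b^k-Ax^k)\big)$$

*converges to a minimizer of $\tfrac12\|Ax-b\|^2+\lambda\|x\|_1$.*

*Proof.* The operators form a piecewise affine SNE family indexed by $\theta=(\lambda',b')\in[0,\infty)\times\mathbb R^m$. For $\lambda'>0$, the set $Z(\theta)$ is the nonempty set of minimizers. By strict convexity of the data term as a function of $Ax$, all minimizers share the values $y(\theta)=Ax$ and $\tau(\theta)=\|x\|_1$. Thus

$$Z(\theta)=\{x:Ax=y(\theta),\ \|x\|_1\le\tau(\theta)\}.$$

The map $Z$ has a closed graph and is bounded near $(\lambda,b)$, so $y$ and $\tau$ are continuous there. Hoffman's error bound [14] now gives Condition 1, and Theorem 2(b) applies. ∎

To summarize, polyhedral constraints with fixed normals may be adapted freely during a reconstruction, whether or not they agree with the data. The iterates converge whenever the bounds and the data do, and errors in either do not accumulate. By Theorem 4, these are the only families of convex constraints whose noise error is uniformly proportional to the noise level for every basic method. The constants come from compactness and depend on the method and the family. We have not estimated their growth with $n$.

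## References

1. R. Aharoni, P. Duchet, B. Wajnryb, Successive projections on hyperplanes, *J. Math. Anal. Appl.* 103 (1984), 134–138.
2. H.H. Bauschke, T.T. Tung, On a result by Meshulam, arXiv:2506.22553.
3. H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proc. Amer. Math. Soc.* 26 (1970), 229–235.
4. F.E. Browder, W.V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, *Bull. Amer. Math. Soc.* 72 (1966), 571–575.
5. W. Cheney, A.A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* 10 (1959), 448–450.
6. Y. Censor, I. Pantelimon, C. Popa, Family constraining of iterative algorithms, *Numer. Algorithms* 66 (2014), 323–338; arXiv:1306.6145.
7. G. Craciun, F. Nazarov, C. Pantea, Persistence and permanence of mass-action and power-law dynamical systems, *SIAM J. Appl. Math.* 73 (2013), 305–329.
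8. A.R. De Pierro, A.N. Iusem, On the asymptotic behavior of some alternate smoothing series expansion iterative methods, *Linear Algebra Appl.* 130 (1990), 3–24.
9. P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics Stochastics Rep.* 35 (1991), 31–62.
10. L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numer. Math.* 62 (1992), 305–319.
11. J.-B. Fest, T. Heikkilä, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, G. Sarnighausen, On a fixed-point continuation method for a convex optimization problem, arXiv:2212.12256.
12. T. Harks, Polyhedral invariance and quantitative bounds for robust greedy dynamics, arXiv:2609.18342.
13. G.T. Herman, A. Lent, Iterative reconstruction algorithms, *Comput. Biol. Med.* 6 (1976), 273–294.
14. A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
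15. I. Koltracht, P. Lancaster, Constraining strategies for linear iterative processes, *IMA J. Numer. Anal.* 10 (1990), 555–567.
16. P. Krejčí, A. Vladimirov, Polyhedral sweeping processes with oblique reflection in the space of regulated functions, *Set-Valued Anal.* 11 (2003), 91–110.
17. J. Liang, J. Fadili, G. Peyré, Convergence rates with inexact non-expansive operators, *Math. Program.* 159 (2016), 403–434.
18. R. Meshulam, On products of projections, *Discrete Math.* 154 (1996), 307–310.
19. M. Mirzapour, A. Cegielski, T. Elfving, Convergence and semi-convergence of a class of constrained block iterative methods, arXiv:2111.00344.
20. A. Nicola, S. Petra, C. Popa, C. Schnörr, A general extending and constraining procedure for linear iterative methods, *Int. J. Comput. Math.* 89 (2012), 231–253.
21. D. Reem, Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797.
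22. S.M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981), 206–214.
23. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
24. A. Simonetto, Time-varying convex optimization via time-varying averaged operators, arXiv:1704.07338.
25. S. Sreehari et al., Plug-and-play priors for bright field electron tomography and sparse interpolation, *IEEE Trans. Comput. Imaging* 2 (2016), 408–423.
26. D.W. Walkup, R.J.-B. Wets, A Lipschitzian characterization of convex polyhedra, *Proc. Amer. Math. Soc.* 23 (1969), 167–173.
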